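# Efficient Regression for Interval-Censored Multi-State Data with an Unspecified Random-Effect Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression analysis of intermittently observed multi-state processes with a random effect usually relies on a parametric distribution for that effect. For a single transition there is a good reason: with time-independent covariates and a nonzero effect, the information is singular once the baseline intensity and the distribution are both unspecified. We show that a second, successive transition removes this obstruction, even if no transition time is observed and all subjects start in the same state. We treat proportional intensity models on any acyclic graph with one source state and a path of length two. A shared multiplicative random effect is independent of the covariates given the initial state, and its distribution is unspecified apart from having finite moments. We assume smooth baseline intensities, smooth covariates of full rank, and noninformative examinations that can fall anywhere and arbitrarily close together. We also impose two conditions at time zero that hold for almost all parameter values. We prove that the model is identifiable and that the efficient information for the regression parameters is positive definite. Maximum likelihood over a smoothness class recovers the baseline intensities at a nearly parametric rate. A one-step correction gives an asymptotically normal and semiparametrically efficient estimator of the regression parameters.

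*Keywords:* Frailty; Identifiability; Mixing distribution; Panel data; Proportional intensity; Semiparametric efficiency

## 1 Introduction

The course of a chronic disease is often recorded as a sequence of states found at clinic visits, with the times of the changes unknown. Patients who leave one state quickly tend to leave the next one quickly too, even after adjustment for measured risk factors. A subject-level random effect, or frailty, describes this dependence. Its distribution is seldom known, so it matters whether inference on the risk factors can do without it.

Satten (1999) and Cook et al. (2004) fitted parametric random-effect models to such data. Gu, Zeng, Heiss and Lin (2022) left the baseline intensities unspecified and studied nonparametric maximum likelihood on general acyclic graphs. Their random effects are normal and have the same distribution for every initial state. Their theory requires each non-absorbing state to occur as an initial state, and it lists identifiability and invertibility of the information among its conditions. Whether frailties in multi-state models are identifiable at all was the question of Putter and van Houwelingen (2015); see also Bijwaard (2014).

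Unspecified frailty distributions have been studied mainly for duration data. With one spell, covariates and a finite mean identify the model (Elbers and Ridder, 1982), and the distribution can be estimated by maximum likelihood (Heckman and Singer, 1984). However, the information can be singular (Hahn, 1994), and the estimator of Horowitz (1999) for an unspecified baseline converges more slowly than $n^{-1/2}$. Nonsingular information or the rate $n^{-1/2}$ has been recovered by restricting the baseline (Ridder and Woutersen, 2003) or by using time-varying covariates (Hausman and Woutersen, 2014).

Several exactly observed spells also help (Honoré, 1993; Hahn, 1994; Horowitz and Lee, 2004; Bonhomme, Dano and Graham, 2025). So do panel counts, for which conditioning on the total count removes the frailty (Huang, Wang and Zhang, 2006). The estimation methods in those settings use a baseline that is parametric or common to all events. In a multi-state model every transition has its own unknown baseline, and with intermittent observation neither the times of the transitions nor the route taken need be known.

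In this article, we take the random-intercept model of Gu et al. (2022) and leave the distribution of the random effect unspecified. It may depend on the initial state, and one initial state is enough. We assume that two successive transitions are possible, together with the smoothness, design and nondegeneracy conditions of Section 3. We then prove identifiability, show that the efficient information is positive definite, and construct an estimator that attains the information bound. We know of no earlier result of this kind for interval-censored multi-state data. The central step is to show that two successive transitions confine all perturbations of the frailty distribution with negligible scores to a finite-dimensional space. The perturbation that destroys the information in the survival model lies outside that space.

## 2 Theory and Methods

### 2.1 Model, Data, and Likelihood

Let $Y(t)$, $0\le t\le\tau$, be a process with states $1,\dots,K$, and let $\mathcal D$ be the set of feasible direct transitions, which we call arcs. The graph is acyclic. We number the states so that $j<k$ for $(j,k)\in\mathcal D$ and the absorbing states come last. Given external covariates $X(\cdot)$, the initial state and a random effect $V\ge0$, the process is Markov with intensities
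$$
Vq_{jk}(t\mid X),\qquad q_{jk}(t\mid x)=\exp\{a_{jk}(t)+\beta_{jk}^{\mathrm T}x(t)\},\qquad (j,k)\in\mathcal D .
$$
Let $\mathcal S$ be the set of possible initial states, all non-absorbing. Given $X$ and $Y(0)=i$, the random effect has an unknown distribution $G_i$. We fix the scale by giving $G_1$ mean one. The parameter is $\theta=(\beta,a,G)$, with true value $\theta_0$. A normal random intercept corresponds to log-normal $G_i$.

Write $q_j=\sum_kq_{jk}$, which is zero for absorbing $j$, and $H_j(t)=\int_0^tq_j(u)\,du$. We often omit $x$. Let $L_i$ be the Laplace transform of $G_i$. For any function $g$, put $g^{[r]}=(-1)^rg^{(r)}$, so that $L_i^{[r]}(w)=\int v^re^{-vw}\,dG_i(v)$. A path on $[0,t]$ that visits $j_0=i,j_1,\dots,j_N$ and jumps at $t_1<\dots<t_N$ has density
$$
f_\theta=\prod_{r=1}^Nq_{j_{r-1}j_r}(t_r)\;L_i^{[N]}(W),\qquad
W=H_i(t_1)+\sum_{r=1}^N\{H_{j_r}(t_{r+1})-H_{j_r}(t_r)\},
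\tag{1}
$$
where $t_{N+1}=t$. Acyclicity gives $N\le K-1$.

Let $U$ consist of $Y(0)$, $X$, the end of follow-up and finitely many examination times $\tau_1<\tau_2<\cdots$. These times are independent of $(V,Y)$ given $\{Y(0),X\}$. The outcome $O$ is a known function of $(U,Y)$ that includes the states at all examinations. It may contain more, such as an exactly observed time of death. We observe $n$ independent copies of $(U,O)$.

Let $P_*$ be the model with $a=0$, $\beta=0$ and $V=1$. Denote its path density on $[0,\tau]$ by $f_*$ and its conditional law of $O$ by $\mu_U$. The likelihood of a subject, as a density with respect to $\mu_U$, is
$$
p_\theta(O\mid U)=E_*(f_\theta/f_*\mid O,U).
$$
For purely interval-censored data, this is proportional to the product of the transition probabilities between successive examinations, integrated over $G_{Y(0)}$.

### 2.2 Maximum Likelihood and One-Step Estimation

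Fix an integer $s$ and constants $M_0$ and $M$, with $\sup_t|X(t)|\le M_0$. Let $\Theta$ consist of all $\theta$ such that
$$
|\beta|\le M_0,\quad \|a_{jk}\|_\infty\le M_0,\quad \|a_{jk}\|_{W^{s,\infty}}\le M,\quad \int v\,dG_i\ge M^{-1},\quad \int v^{s+K}dG_i\le M .
$$
Here $W^{s,\infty}$ is the space of functions with $s$ bounded derivatives. The set $\Theta$ is compact under uniform convergence of $a$ and weak convergence of $G$, and the likelihood is continuous. Hence a maximum likelihood estimator $\tilde\theta$ over $\Theta$ exists.

On $\Theta$, the exit rates $q_j$ of non-absorbing states lie between $q_-=\exp(-M_0-M_0^2)$ and $q_+=K/q_-$. Put
$$
w_-=\tau q_-,\qquad w_+=\tau q_+,\qquad \alpha=(2/\pi)\arcsin(q_-/q_+).
$$
The likelihood involves $L_i$ only on $[0,w_+]$.

We perturb $\beta$ in a direction $\xi$ and $(a,L)$ in a direction $h=(h_a,h_L)$. The directions $h$ form the Hilbert space
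$$
\mathcal H=\{h:\ h_a\in W^{1,2}[0,\tau]^{\mathcal D},\ h_L\in W^{K+1,2}[0,w_+]^{\mathcal S},\ h_L(0)=0\},
$$
and $\|h_a\|$ and $\|h_L\|$ denote the Sobolev norms. Write $\delta\log q_{jk}=h_{a,jk}+\xi_{jk}^{\mathrm T}x$, and let $\delta H_j$ and $\delta W$ be the induced derivatives. The derivative of (1) is
$$
\dot f_\theta[\xi,h]=\prod_rq_{j_{r-1}j_r}(t_r)\Big\{L_i^{[N]}(W)\sum_r\delta\log q_{j_{r-1}j_r}(t_r)-L_i^{[N+1]}(W)\,\delta W+h_{L,i}^{[N]}(W)\Big\}.
\tag{2}
$$
Let $\dot p_\theta=E_*(\dot f_\theta/f_*\mid O,U)$. Define the score $S_\theta$ for $\beta$ and the nuisance score operator $B_\theta$ by
$$
\dot p_\theta[\xi,h]/p_\theta=\xi^{\mathrm T}S_\theta+B_\theta h .
$$

To obtain an efficient estimator, we split the sample into two halves. For one half $\mathcal N$, compute $\tilde\theta$ from the other half, and define
$$
\langle\phi_1,\phi_2\rangle_{\mathcal N}=\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\int\phi_1\phi_2\,p_{\tilde\theta}\,d\mu_{U_i},\qquad
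\|h\|_\rho^2=\rho_a^2\|h_a\|^2+\rho_L^2\|h_L\|^2,
$$
where $\rho_a=n^{-\alpha/4}$ and $\rho_L=n^{-1/2+\alpha/4}$. For each coordinate of $S_{\tilde\theta}$, let $\hat h$ be the unique minimizer over $\mathcal H$ of
$$
\|S_{\tilde\theta}-B_{\tilde\theta}h\|_{\mathcal N}^2+\|h\|_\rho^2 .
\tag{3}
$$
Collect the residuals in the vector $\hat\psi=S_{\tilde\theta}-B_{\tilde\theta}\hat h$, and put
$$
\hat{\mathcal I}_{\mathcal N}=\langle\hat\psi,S_{\tilde\theta}^{\mathrm T}\rangle_{\mathcal N},\qquad
\hat\beta_{\mathcal N}=\tilde\beta+\hat{\mathcal I}_{\mathcal N}^{-1}\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\hat\psi(O_i,U_i).
$$
The final estimators $\hat\beta$ and $\hat{\mathcal I}$ are the averages over the two halves. One-step estimation with sample splitting follows Schick (1986). The penalized projection (3) is related to the balancing weights of Hirshberg and Wager (2021). We use two penalty levels because our rate for $a$ is much faster than our rate for $L$.

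## 3 Asymptotic Theory

We impose the following conditions.

**Condition 1.** Every state can be reached from state 1, and the graph contains a path of two arcs. With our numbering, state 2 is then non-absorbing and $(1,2)$ is the only arc into it.

**Condition 2.** The functions $a_{0jk}$ are infinitely differentiable on $[0,\tau]$, with $\|a_{0jk}\|_\infty\le M_0$ and $|\beta_0|\le M_0$. Each $G_{0i}$ has a positive mean and finite moments of all orders.

**Condition 3.** The paths of $X$ are infinitely differentiable, and each derivative is bounded by a nonrandom constant. The event $Y(0)=1$ has positive probability, and given this event the covariance matrix of $X(0)$ is nonsingular.

**Condition 4.** Let $\nu=2$ if $K=3$ and $\nu=4$ otherwise. From a subject with at least $\nu$ examinations, draw $\nu$ examination times at random without replacement and sort them. Given $\{Y(0),X\}$, the resulting sub-probability measure dominates a fixed positive multiple of Lebesgue measure on $\{0<u_1<\dots<u_\nu<\tau\}$.

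**Condition 5.** Given $Y(0)=1$, (a) $q_{01}(0\mid X)$ is not almost surely constant, and (b) $q_{01}(0\mid X)$ is not almost surely equal to $q_{02}(0\mid X)$. Here $q_{0j}$ is the true exit rate of state $j$.

**Remark 1.** Condition 2 admits log-normal, gamma and finitely supported frailties, an atom at zero, and no frailty at all. It implies that, for any $s$, we have $\theta_0\in\Theta$ when $M$ is large enough. Time-independent covariates satisfy the smoothness part of Condition 3.

Condition 4 holds if examinations follow a Poisson process on $[0,\tau]$ with rate bounded away from zero and infinity. It also covers completely observed paths, since independent artificial examination times can be added. It excludes a fixed minimum gap between examinations, which Gu et al. (2022) assume.

Condition 5 concerns only the finite-dimensional vector $\{\beta_0,a_0(0)\}$. It fails on the zero set of a nonzero analytic function of that vector, and hence on a Lebesgue null set.

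Let $\psi$ be the residual from projecting $S_{\theta_0}$ on the closure of $B_{\theta_0}\mathcal H$ in $L_2(P)$, and let $\mathcal I=E(\psi\psi^{\mathrm T})$. The proof of Theorem 3 shows that these are the efficient score and the efficient information.

**Theorem 1.** *Under Conditions 1–5, no other parameter satisfying Condition 2 gives the same distribution of the data as $\theta_0$. Moreover, for every $\gamma>0$ there is an integer $s_0(\gamma,K,M_0)$ such that, if $s\ge s_0$ and $\theta_0\in\Theta$, then*
$$
|\tilde\beta-\beta_0|+\|\tilde a-a_0\|_{C^1[0,\tau]}=O_p(n^{-1/2+\gamma}),\qquad
\max_{i\in\mathcal S}\|\tilde L_i-L_{0i}\|_{C^{K+1}[0,w_+]}=O_p(n^{-\alpha/2+\gamma}).
$$

**Theorem 2.** *Under Conditions 1–5, $\mathcal I$ is positive definite.*

**Theorem 3.** *Suppose that Conditions 1–5 hold, $s\ge s_0(\alpha/8,K,M_0)$ and $\theta_0\in\Theta$. Then*
$$
n^{1/2}(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}\psi(O_i,U_i)+o_p(1),
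$$
*which converges in distribution to $N(0,\mathcal I^{-1})$, and $\hat{\mathcal I}\to\mathcal I$ in probability. The estimator is regular and semiparametrically efficient in the model with unspecified $a$ and $G$.*

Theorem 3 yields Wald confidence intervals with covariance estimator $\hat{\mathcal I}^{-1}/n$. The Appendix contains the proofs.

## 4 Examples

*Two successive transitions.* Consider the model $1\to2\to3$ with all subjects starting in state 1. This is the transition structure that Gu et al. (2022) use for normal cognition, mild impairment and dementia. Condition 5 reduces to
$$
\beta_{012}\ne0,\qquad \{a_{012}(0),\beta_{012}\}\ne\{a_{023}(0),\beta_{023}\}.
$$
Under Conditions 2 and 3, two examinations per subject at independent uniform times then suffice to estimate both coefficient vectors at rate $n^{-1/2}$.

*One transition.* Let $K=2$, let $X$ be time-independent, and let $\beta_0\ne0$. Put $\Lambda(t)=\int_0^te^{a_{012}}$ and $H=\Lambda e^{\beta_0^{\mathrm T}x}$. For $\epsilon>0$, take the direction
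$$
\xi=\beta_0,\qquad \delta\Lambda=\Lambda\log(\Lambda+\epsilon),\qquad h_L(w)=L_{01}^{[1]}(w)\,w\log(w+\epsilon).
$$
The derivative of the survival function $L_{01}(H)$ in this direction is
$$
L_{01}^{[1]}(H)\,H\log\{(H+\epsilon)/(H+\epsilon e^{\beta_0^{\mathrm T}x})\}.
$$
This function and its time derivative are uniformly bounded, and both tend to zero for $t>0$ as $\epsilon\to0$. Thus the score tends to zero in $L_2(P)$, even for exact data, and $\mathcal I$ is singular. This is the phenomenon found by Hahn (1994). It shows that the two-arc path cannot simply be dropped from Condition 1.

*Equal intensities.* In the model $1\to2\to3$ started in state 1, let $\beta_0=0$ and $a_{012}=a_{023}$. The process counts the first two events of a mixed Poisson process, which is itself Markov (Lundberg, 1940). By (1), its law is reproduced with $V=1$ and the intensities
$$
\Lambda'L_{01}^{[1]}(\Lambda)/L_{01}(\Lambda)\qquad\text{and}\qquad \Lambda'L_{01}^{[2]}(\Lambda)/L_{01}^{[1]}(\Lambda).
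$$
Identifiability can therefore fail without Condition 5.

## 5 Discussion

Under Conditions 1–5, a parametric random-effect distribution is unnecessary for regular inference on covariate effects. The information that replaces it comes from the dependence between the time of entry into an intermediate state and the subsequent stay in that state. This information survives interval censoring. Because the $G_i$ are unrelated, subjects who enter the study in a later state are allowed to be frailer.

The results have several limits. They concern one shared, time-constant random effect, and they do not cover random slopes, reversible transitions or fixed visit schedules. They require more smoothness than Gu et al. (2022) assume. The estimator uses known bounds $M_0$ and $M$, and $s_0$ may be large, so it should be read as a proof that the information bound is attainable. We have not studied its computation or its finite-sample behavior. We make no claim about the limit distribution of the uncorrected estimator $\tilde\beta$.

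## Appendix. Proofs of Theorems

The proofs use four lemmas, which are stated and proved in the supplementary section below. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on $\theta\in\Theta$.

### Proof of Theorem 1

Define the Hellinger distance by
$$
\varepsilon(\theta)^2=E\int(p_\theta^{1/2}-p_{\theta_0}^{1/2})^2\,d\mu_U .
$$
Any two parameters satisfying Condition 2 belong to a common $\Theta$, with $s$ as large as we wish. Lemma S.2 with $\varepsilon(\theta)=0$ gives equality of $\beta$, of $a$, and of the Laplace transforms on $[0,w_+]$. Analyticity and uniqueness of Laplace transforms then give $G=G_0$.

On $\Theta$, the functions $a_{jk}$ and $L_i^{(r)}$, $r\le K$, lie in bounded subsets of $W^{s,\infty}$. Such a set has sup-norm entropy $O(\epsilon^{-1/s})$. By Lemma S.1(a) and (b), the densities $p_\theta$ have Hellinger bracketing entropy of the same order. For a class with this entropy, the maximum likelihood estimator has Hellinger error $O_p(n^{-s/(2s+1)})$ (van de Geer, 2000, Theorem 7.4). Inserting this rate in Lemma S.2 and taking $s$ large proves the theorem. ∎

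### Proof of Theorem 2

All quantities are evaluated at $\theta_0$, and we drop the subscript 0. Suppose that $\xi^{\mathrm T}\mathcal I\xi=0$. Then there are $h_m\in\mathcal H$ with $\xi^{\mathrm T}S+Bh_m\to0$ in $L_2(P)$. We must show that $\xi=0$. We condition on $Y(0)=1$ and write $\delta$ for the derivative in the direction $(\xi,h_m)$, often suppressing $m$.

The $h_m$ need not be bounded, so we work with distributions. Write $Z_m\approx Z_m'$ if $\int\varphi(Z_m-Z_m')\to0$ for every smooth $\varphi$ with compact support in the open set under consideration. This relation is preserved by differentiation, multiplication by a fixed smooth function, smooth changes of variables, and integration of some variables against a test function. We also use the following fact.

> (F) Let $\mathcal P$ be a linear ordinary differential operator on an interval, with smooth coefficients and a nonvanishing leading coefficient. If $\mathcal PZ_m\approx0$, then $Z_m\approx Z_m^\circ$ for some solutions of $\mathcal PZ_m^\circ=0$.

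This holds because a test function orthogonal to the kernel of $\mathcal P$ is the image of a test function under the adjoint of $\mathcal P$.

Let $\mathcal E$ be an event that specifies the states at $\nu$ or fewer times. When these are examination times, Lemma S.1(c) gives
$$
\delta\Pr(\mathcal E\mid X)=E\{(\xi^{\mathrm T}S+Bh_m)1_{\mathcal E}\mid U\}.
$$
By the Cauchy–Schwarz inequality and Condition 4, this tends to zero in $L_2$ jointly in $X$ and the times. After passing to a subsequence, there is a set $\mathcal X$ of covariate paths with probability one such that
$$
\delta\Pr(\mathcal E\mid x)\approx0\quad\text{as a function of the times, for all such }\mathcal E\text{ and all }x\in\mathcal X .
\tag{A.1}
$$

Put $\ell_r=L_1^{[r]}$ and $\chi=\ell_1/\ell_2$. The function $\chi$ is positive and smooth on $[0,\infty)$ and analytic on $(0,\infty)$. Since $\chi'=(\ell_1\ell_3-\ell_2^2)/\ell_2^2$, either $\chi'>0$ everywhere or $\chi$ is constant. The second case occurs when $G_1$ has a single positive support point. Define
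$$
b_m=h_{L,1,m}/\ell_1,\qquad k_m=b_m-\chi b_m' .
$$
These functions do not depend on $x$.

The event $Y(t)=1$ has probability $L_1\{H_1(t)\}$, so (A.1) gives
$$
\delta H_1\approx b_m\circ H_1 .
\tag{A.2}
$$
Let $D=H_1-H_2$. For $u<t$,
$$
\partial_u\Pr\{Y(u)=Y(t)=2\}=q_{12}(u)\,\ell_1(w),\qquad w=D(u)+H_2(t).
\tag{A.3}
$$
Take the logarithmic derivative of (A.3) in the direction $(\xi,h_m)$ and multiply by $\chi(w)$. With $A_m=\delta\log q_{12}$, the result is
$$
\chi(w)A_m(u)-\delta D(u)+k_m(w)-\delta H_2(t)\approx0 .
\tag{A.4}
$$

*Step 1: reduction to finitely many dimensions.* We eliminate the unknown functions in (A.4) by differentiating along their level curves, as in Abel's method for functional equations.

By Condition 5(b), choose $x\in\mathcal X$ with $D'(0)\ne0$. For small $u$ we may use $d=D(u)$ and $y=H_2(t)$ as coordinates, so that $w=y+d$. Any compact range of $y$ in $(0,w_-)$ is available if $u$ is small enough. Write $\delta H_2(t)=e_m(y)$, and regard $A_m$ as a function of $d$. Apply $\partial_d-\partial_y$, which annihilates functions of $w$, and then $\partial_y$. This gives
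$$
\chi'(y+d)A_m'(d)+e_m''(y)\approx0 .
$$
If $\chi$ is constant, then $e_m''\approx0$. Otherwise, divide by $\chi'(y+d)$ and differentiate in $y$ to obtain
$$
e_m'''(y)-\vartheta(y+d)\,e_m''(y)\approx0,\qquad \vartheta=\chi''/\chi' .
$$
Differentiation in $d$ gives $\vartheta'(y+d)e_m''(y)\approx0$. If $\vartheta$ is not constant, the zeros of $\vartheta'$ are isolated. For every $y$ we can then choose $d$ with $\vartheta'(y+d)\ne0$, and so $e_m''\approx0$.

In every case, therefore, $e_m'''-\vartheta_0e_m''\approx0$ on $(0,w_-)$ for some constant $\vartheta_0$. By (F), $e_m\approx e_m^\circ$, where $e_m^\circ$ belongs to the solution space $\mathcal V$ of $e'''=\vartheta_0e''$. This space is three-dimensional and translation invariant. It consists of entire functions and contains the affine functions.

Now write (A.4) in the coordinates $(u,w)$. Integrate it against a test function of $u$ that has integral one and support near zero. Averages of translates of $e_m^\circ$ lie in $\mathcal V$. Hence, on any relatively compact subinterval of $(0,w_-)$,
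$$
k_m\approx k_m^\circ\in\mathcal V+\operatorname{span}(\chi).
$$
This is a finite-dimensional space of analytic functions. Representatives on two nested subintervals therefore differ by a sequence that tends to zero in the space, so one sequence serves on all of $(0,w_-)$. Another application of (F) gives
$$
b_m\approx b_m^\circ\in\mathcal B=\{b:\ b-\chi b'\in\mathcal V+\operatorname{span}(\chi)\}.
$$
The space $\mathcal B$ is finite-dimensional and contains the affine functions. Its members are analytic on $(0,\infty)$ and smooth on $[0,\infty)$.

*Step 2: removal of the affine part.* For constants $c_0$ and $c_1$, make the following changes:

- subtract $c_0+c_1w$ from $b_m$;
- subtract $c_1$ from every $\delta\log q_{jk}$, and $c_1H_j$ from every $\delta H_j$;
- subtract a further $c_0$ from $\delta H_1$.

Then $\delta W$ decreases by $c_0+c_1W$. Since
$$
\{\ell_1(w)(c_0+c_1w)\}^{[N]}=\ell_{N+1}(w)(c_0+c_1w)-Nc_1\ell_N(w),
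$$
expression (2) is unchanged. Thus (A.1), (A.2), (A.4) and the identities $(\delta H_j)'=\delta q_j$ remain valid. With constants depending on $m$ but not on $x$, we may therefore assume that $b_m^\circ$ lies in a fixed complement of the affine functions in $\mathcal B$. For any two covariate paths we still have
$$
\delta\log q_{jk}(t\mid x')-\delta\log q_{jk}(t\mid x)=\xi_{jk}^{\mathrm T}\{x'(t)-x(t)\}.
\tag{A.5}
$$

*Step 3: $b_m^\circ\to0$.* Let $I=(0,t_0)$, where $q_+t_0<w_-$ and $t_0\sup_{j,t,x}|\partial_tq_j(t\mid x)|<q_-$.

Suppose that the norms $\gamma_m$ of $b_m^\circ$ in $\mathcal B$ stay away from zero along a subsequence. Along a further subsequence, $b_m^\circ/\gamma_m\to b$, where $b\in\mathcal B$ is not affine, and $\xi/\gamma_m\to\xi^*$.

For any $x\in\mathcal X$ and $u<t$ in $I$, (A.2) and (A.4) give
$$
A_m(u)-\frac{\delta H_2(t)-\delta H_2(u)}{\chi(w)}\approx b_m'(w)+\frac{b_m\{H_1(u)\}-b_m(w)}{\chi(w)} .
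\tag{A.6}
$$
Divide by $\gamma_m$ and apply Lemma S.3 with $\Gamma=1/\chi(w)$. Because $w=H_1(u)$ when $t=u$, we obtain $A_m/\gamma_m\approx b'\circ H_1$ on $I$. By (A.5),
$$
b'\{H_1(t\mid x')\}-b'\{H_1(t\mid x)\}=\xi_{12}^{*\mathrm T}\{x'(t)-x(t)\},\qquad t\in I,\quad x,x'\in\mathcal X .
$$
Let $t\downarrow0$. Continuity of $b'$ at zero and Condition 3 give $\xi_{12}^*=0$.

By Condition 5(a), choose $x$ and $x'$ with $q_1(0\mid x)<q_1(0\mid x')$. There is then $r_0<1$ such that every small $w$ satisfies $b'(w)=b'(\tilde w)$ for some $\tilde w\le r_0w$. Iteration gives $b'(w)=b'(0)$ for small $w$. By analyticity $b$ is affine, a contradiction.

Hence $b_m\approx0$ on $(0,w_-)$, and the same holds for all derivatives of $\ell_1b_m$. From (A.2), and from (A.6) with Lemma S.3, we get
$$
\delta H_1\approx0,\qquad \delta q_1\approx0,\qquad \delta q_{12}\approx0,\qquad \delta q_2\approx0\qquad\text{on }I
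$$
for all $x\in\mathcal X$. If $K=3$, it follows that $\delta q_{jk}\approx0$ for every arc, and Step 4 is not needed.

*Step 4: the remaining arcs.* Fix $x\in\mathcal X$ and $j\ge3$. Assume that $\delta q_l\approx0$ on $I$ for all $l<j$, and that the same holds for the intensity of every arc into such a state $l$. We prove both statements for $j$.

Take $u_0<u_1<u<t$ in $I$. For $(i,j)\in\mathcal D$, let $\mathcal E_i=\{Y(u_0)=1,\ Y(u_1)=i\}$. On this event all jumps occur after $u_0$. Consider the derivative of a path integral over such jumps. By Lemma S.4, a term is $\approx0$ if it contains any of the following:

- a derivative of $\ell_1b_m$ evaluated at $W$;
- $\delta H_1$;
- $\delta\log q_{ll'}$, for an arc already treated;
- an increment of $\delta H_l$, for a state already treated.

For the last item, note that $\delta q_l\approx0$ implies that $\delta H_l$ minus a suitable constant is $\approx0$.

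First suppose that $j$ is non-absorbing, and let $i$ be the largest state with an arc into $j$. That arc is the only route from $i$ to $j$. Put
$$
Q_r(u_0,u_1,u,t)=E\big(V^r1_{\mathcal E_i}\exp[-V\{H_i(u)-H_i(u_1)+H_j(t)-H_j(u)\}]\big).
$$
Then $\partial_u\Pr\{\mathcal E_i,\ Y(u)=Y(t)=j\}=q_{ij}(u)Q_1$. After the negligible terms are discarded, (A.1) gives
$$
Q_1\,\delta\log q_{ij}(u)-Q_2\{\delta H_j(t)-\delta H_j(u)\}\approx0 .
$$
Integrate $(u_0,u_1)$ against a nonzero, nonnegative test function supported arbitrarily near zero. Denote the integrated coefficients by $\bar Q_r$. The ratio $\Gamma=\bar Q_2/\bar Q_1$ satisfies
$$
\partial_t\Gamma=-q_j(t)(\bar Q_1\bar Q_3-\bar Q_2^2)/\bar Q_1^2 .
$$
This is negative everywhere, unless $G_1$ has a single positive support point, in which case $\Gamma$ is constant. Lemma S.3 gives $\delta q_j\approx0$ on $I$. For absorbing $j$, this conclusion is trivial.

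Next take the states $i$ with an arc into $j$ in decreasing order. An indirect route from $i$ to $j$ uses arcs into states below $j$, followed by an arc $(l,j)$ with $l>i$. All of these have already been treated. Hence
$$
0\approx\delta\Pr\{\mathcal E_i,\ Y(u)=i,\ Y(t)=j\}\approx\int_u^tQ_1(u_0,u_1,z,t)\,\delta q_{ij}(z)\,dz .
$$
Differentiating in $u$ and dividing by $Q_1>0$ gives $\delta q_{ij}\approx0$ on $I$. This completes the induction.

We have shown that $\delta\log q_{jk}(\cdot\mid x)\approx0$ on $I$ for every arc and every $x\in\mathcal X$. By (A.5), $\xi_{jk}^{\mathrm T}\{x'(t)-x(t)\}=0$ on $I$. Letting $t\downarrow0$ and using Condition 3 gives $\xi=0$. ∎

### Proof of Theorem 3

Fix a half $\mathcal N$. A tilde or a subscript 0 denotes evaluation at $\tilde\theta$ or $\theta_0$. By Theorem 1, the error in $(\beta,a)$ is $O_p(n^{-1/2+\alpha/8})$ and the error in $L$ is $O_p(n^{-3\alpha/8})$. Let $h_*=(a_0-\tilde a,L_0-\tilde L)\in\mathcal H$. The choice of $\rho_a$ and $\rho_L$, together with Lemma S.1, gives
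$$
\|h_*\|_\rho=o_p(n^{-1/2}),\qquad
\big|p_0-\tilde p-\dot p_{\tilde\theta}[\beta_0-\tilde\beta,h_*]\big|=o_p(n^{-1/2}),
\tag{A.7}
$$
$$
\big|\dot p_{\tilde\theta}[0,h]-\dot p_{\theta_0}[0,h]\big|\le o_p(1)\,\|h\|_\rho .
\tag{A.8}
$$
These bounds are uniform in $(O,U)$ and $h$. In addition, $\tilde p/p_0\to1$ and $\tilde S-S_0\to0$ uniformly in probability.

We first show that the estimated score converges, working with one coordinate. Given $\epsilon>0$, choose a fixed $h$ with $\|S_0-B_0h-\psi\|_{L_2(P)}\le\epsilon$. Compare the values of (3) at $\hat h$ and at $h$, and apply the law of large numbers. Since $\epsilon$ is arbitrary,
$$
\|\hat\psi\|_{\mathcal N}^2+\|\hat h\|_\rho^2\le E\psi^2+o_p(1).
\tag{A.9}
$$

The functionals $h\mapsto E(\psi B_0h\mid U_i)$ are independent, identically distributed elements of the dual of $\mathcal H$ with finite second moment. They have mean zero because $\psi$ is orthogonal to the nuisance scores. Their average therefore has norm $O_p(n^{-1/2})$. Using (A.8) and $\rho_L\le\rho_a$, we find that
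$$
|\langle\psi,\tilde B\hat h\rangle_{\mathcal N}|\le\{O_p(n^{-1/2}/\rho_L)+o_p(1)\}\|\hat h\|_\rho=o_p(1).
$$
It follows that $\langle\psi,\hat\psi\rangle_{\mathcal N}=E(\psi S_0)+o_p(1)=E\psi^2+o_p(1)$. Combining this with (A.9) yields
$$
\|\hat\psi-\psi\|_{\mathcal N}^2+\|\hat h\|_\rho^2=o_p(1).
\tag{A.10}
$$
In particular, $\hat{\mathcal I}_{\mathcal N}\to E(\psi S_0^{\mathrm T})=\mathcal I$ in probability. The limit is invertible by Theorem 2.

Condition on the other half and on $\{U_i:i\in\mathcal N\}$. Then $\hat\psi$ is fixed and the outcomes are independent. Lemma S.1(c) gives $E(\psi\mid U)=0$ and $\int\hat\psi\,\tilde p\,d\mu_U=0$. By Chebyshev's inequality and (A.10),
$$
\frac1{|\mathcal N|}\sum_{i\in\mathcal N}(\hat\psi-\psi)(O_i,U_i)
=\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\int\hat\psi\,(p_0-\tilde p)\,d\mu_{U_i}+o_p(n^{-1/2}).
$$
By (A.7), the right side equals
$$
\hat{\mathcal I}_{\mathcal N}(\beta_0-\tilde\beta)+\langle\hat\psi,\tilde Bh_*\rangle_{\mathcal N}+o_p(n^{-1/2}).
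$$
The normal equations for (3) give $\langle\hat\psi,\tilde Bh_*\rangle_{\mathcal N}=\langle\hat h,h_*\rangle_\rho$, which is $o_p(n^{-1/2})$ by (A.7) and (A.10). Thus
$$
\hat\beta_{\mathcal N}-\beta_0=\mathcal I^{-1}|\mathcal N|^{-1}\sum_{i\in\mathcal N}\psi(O_i,U_i)+o_p(n^{-1/2}).
$$
Averaging over the two halves gives the stated expansion.

It remains to identify the information bound. For $\epsilon\ge0$, consider the submodels
$$
\beta_0+\epsilon\xi,\qquad a_0+\epsilon h_a,\qquad (1-\epsilon c_i)G_{0i}+\epsilon c_iG_i^\dagger,
$$
where $h_a$ is smooth, $c_i\ge0$ and $G_i^\dagger$ has bounded support. A rescaling of $V$, absorbed in $a$, restores the normalization without changing $\beta$ or the law of the data. These submodels are differentiable in quadratic mean. Their scores form a convex cone, with $h_{L,i}=c_i(L_i^\dagger-L_{0i})$.

The linear span of these $h_{L,i}$ contains every polynomial in $e^{-w}$ that vanishes at $w=0$. The nuisance directions therefore span a dense subspace of $\mathcal H$. Scores for the law of $U$ are orthogonal to all the scores above. Hence $\mathcal I^{-1}\psi$ is the efficient influence function.

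When the tangent set is a convex cone, the covariance of this function is the bound in the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Theorems 25.20 and 25.21). Regularity of $\hat\beta$ follows from its expansion and Le Cam's third lemma. ∎

## Supplementary Materials: Auxiliary Lemmas

**Lemma S.1.** *The following hold uniformly in $\theta,\theta'\in\Theta$ and $(O,U)$.*

*(a) We have $c\le L_i^{[r]}\le C$ on $[0,w_+]$ for $r\le K+1$, and $c\le p_\theta\le C$. Also, $|\dot p_\theta[\xi,h]|\le C(|\xi|+\|h_a\|+\|h_L\|)$.*

*(b) Let $d_1=|\beta-\beta'|+\|a-a'\|_\infty$ and $d_2=\max_i\|L_i-L_i'\|_{C^K[0,w_+]}$, where primes refer to $\theta'$. Then*
$$
|p_\theta-p_{\theta'}|\le C(d_1+d_2),
$$
$$
|\dot p_\theta[\xi,h]-\dot p_{\theta'}[\xi,h]|\le C(d_1+d_2)(|\xi|+\|h_a\|)+Cd_1\|h_L\|,
$$
$$
|p_{\theta'}-p_\theta-\dot p_\theta[\beta'-\beta,(a'-a,L'-L)]|\le Cd_1(d_1+d_2).
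$$

*(c) Let $\mathcal E$ be determined by the states at examinations up to time $t$. Then $\int_{\mathcal E}\dot p_\theta\,d\mu_U$ is the integral of (2) over the paths on $[0,t]$ that belong to $\mathcal E$. In addition, $\int\dot p_\theta\,d\mu_U=0$.*

*Proof.* The moment bounds give the upper bound on $L_i^{[r]}$. With the Paley–Zygmund and Markov inequalities, they also show that $G_i$ gives mass at least $c$ to a fixed compact subinterval of $(0,\infty)$. This gives the lower bound.

The density (1) is linear in $L_i$. Its first two derivatives in $(\beta,a)$ are bounded by multiples of $\|L_i\|_{C^K}$ and $\|L_i\|_{C^{K+1}}$, respectively. Sobolev embedding gives $\|h_a\|_\infty\le C\|h_a\|$ and $\|h_L\|_{C^K}\le C\|h_L\|$. The bounds in (a) and (b) follow for $f_\theta$. They pass to $p_\theta$ by conditional expectation, because $f_*$ is bounded above and below.

For fixed $V=v$, the path densities on different time intervals are consistent and have total mass one. Thus, when $L_i(w)=e^{-vw}$, integrating (1) over $\mathcal E$ gives the same answer on $[0,t]$ as on $[0,\tau]$, and the total integral is $L_i(0)$. Both identities are linear in $L_i$. They extend to $C^K[0,w_+]$, in which polynomials in $e^{-w}$ are dense. Differentiating them and using $h_L(0)=0$ proves (c). ∎

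**Lemma S.2.** *Assume Conditions 1–5. There is $\kappa$, depending only on $K$, with the following property. If $s\ge2\kappa$ and $\theta_0\in\Theta$, then for all $\theta\in\Theta$, with $\varepsilon=\varepsilon(\theta)$,*
$$
|\beta-\beta_0|+\|a-a_0\|_{C^1[0,\tau]}\le C\varepsilon^{1-\kappa/s},\qquad
\max_i\|L_i-L_{0i}\|_{C^{K+1}[0,w_+]}\le C\varepsilon^{\alpha(1-\kappa/s)} .
$$

*Proof.* Let $\Delta$ denote the value at $\theta$ minus the value at $\theta_0$. Call a quantity *small* if it is bounded by $C\varepsilon^{1-\kappa/s}$, uniformly over its stated range. The constant $\kappa$ will be increased a number of times that depends only on $K$.

On an interval or a triangle, Sobolev embedding and interpolation give
$$
\|g\|_{C^r}\le C\|g\|_{L_2}^{1-(r+2)/s'}\|g\|_{W^{s',\infty}}^{(r+2)/s'},\qquad r+2\le s' .
\tag{S.1}
$$
Every function that we differentiate below is bounded in $W^{s',\infty}$ uniformly on $\Theta$, with $s-s'$ bounded in terms of $K$. If such a function is small, then so are its derivatives up to any order depending only on $K$.

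Until Step 6 we condition on $Y(0)=1$ and write $\ell_r=L_1^{[r]}$. For $0\le u\le t\le\tau$, let
$$
F_{jk}(u,t\mid x)=\Pr\{Y(u)=j,\ Y(t)=k\mid x\},\qquad m_j^{(r)}(t\mid x)=E[V^r1\{Y(t)=j\}\mid x].
$$
These are finite sums of integrals over jump times, with integrands as in (1). Rescaling the jump times to fixed simplices shows that they have the required smoothness up to the boundary. It also shows that $m_j^{(r)}(t)$, for $r=1,2$, equals $t^{n_j}$ times a function with the same smoothness that is bounded below. Here $n_j$ is the length of a shortest route from 1 to $j$.

Total variation is bounded by Hellinger distance. Condition 4 therefore gives $E\sum_{j,k}\|\Delta F_{jk}(\cdot\mid X)\|_{L_2}^2\le C\varepsilon^2$. By Markov's inequality and (S.1), any fixed set of covariate paths with positive probability contains a path $x$ for which all $\Delta F_{jk}(\cdot\mid x)$ are small. We call such a path *good*. Only finitely many fixed sets will be used.

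For $(j,k)\in\mathcal D$, we have
$$
J_{jk}(t):=\partial_tF_{jk}(u,t)\big|_{u=t}=q_{jk}(t)\,m_j^{(1)}(t).
\tag{S.2}
$$
Write $m=m_1^{(1)}=\ell_1\circ H_1$. The normalization gives $m(0)=1$.

*Step 1: the coefficients for arcs out of state 1.* By (S.2) at $t=0$, the quantity $\Delta a_{1k}(0)+\Delta\beta_{1k}^{\mathrm T}x(0)$ is small for good $x$. By Condition 3, the support of $X(0)$ contains an affine basis. Choosing good paths with $x(0)$ close to its points shows that $\Delta\beta_{1k}$ is small.

*Step 2: an initial time interval.* This step is a quantitative version of the covariate argument of Elbers and Ridder (1982), in the iterative form of Kortram et al. (1995).

By Condition 5(a), choose good $x$ and $x'$ with $q_{01}(0\mid x)\le c_1<c_2\le q_{01}(0\mid x')$, where $c_1$ and $c_2$ are fixed. There are fixed $t_*>0$ and $r_0<1$ such that, for $t\le t_*$, the equation
$$
H_{01}(\tilde t\mid x')=H_{01}(t\mid x)
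$$
has a solution $\tilde t\le r_0t$. Put $Z(t\mid x)=\Delta\log m(t\mid x)$ and $\varepsilon_1=\varepsilon^{1-\kappa/s}$.

By (S.2) and Step 1, $Z(t\mid x')-Z(t\mid x)$ is small, because the baseline cancels. It vanishes at zero and has a small derivative, so it is bounded by $Ct\varepsilon_1$. For the same reason, $|\Delta F_{11}(t,t)|\le Ct\varepsilon_1$ at both paths.

Now $F_{11}(t,t)=L_1\{H_1(t)\}$, and the derivative of $L_1$ is bounded away from zero. Therefore $|H_1(\tilde t\mid x')-H_1(t\mid x)|\le Ct\varepsilon_1$. Since $\log\ell_1$ is Lipschitz, $|Z(\tilde t\mid x')-Z(t\mid x)|\le Ct\varepsilon_1$. Combining the two bounds on $Z$ gives
$$
|Z(t\mid x')-Z(\tilde t\mid x')|\le Ct\varepsilon_1 .
$$
Iterate this inequality and sum the geometric series. Since $Z(0\mid x')=0$, the function $Z(\cdot\mid x')$ is small on $[0,t_*]$. By (S.2), so is each $\Delta a_{1k}$. Hence $\Delta H_1$ is small on $[0,t_*]$ for every covariate path.

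We will use the following consequence of the bounds $c\le|\ell_1'|\le C$. If $\ell_1(w)-\ell_{01}(w_0)$ is small, then
$$
w-w_0\text{ is small}\quad\Longleftrightarrow\quad(\Delta\ell_1)(w_0)\text{ is small}.
\tag{S.3}
$$
Applying (S.3) to $m(\cdot\mid x')$ shows that $\Delta\ell_1$ is small on $[0,w_*]$, where $w_*=q_-t_*$.

*Step 3: propagation through state 2.* By Condition 5(b), choose a good $x$ with $|q_{01}(0\mid x)-q_{02}(0\mid x)|\ge c$. Let $D=H_1-H_2$. Fix a sufficiently small $u_*>0$ such that $q_+u_*\le w_*$ and $d=D_0(u_*)$ is bounded away from zero. As in (A.3),
$$
\partial_uF_{22}(u,t)=q_{12}(u)\,\ell_1\{D(u)+H_2(t)\}.
$$
Set $u=0$. By (S.3), $\Delta H_2(t)$ is small if and only if $\Delta\ell_1$ is small at $H_{02}(t)$. In particular, $\Delta H_2(u_*)$ and $\Delta D(u_*)$ are small.

Now set $u=u_*$. For $t\ge u_*$, $\Delta H_2(t)$ is small if and only if $\Delta\ell_1$ is small at $H_{02}(t)+d$. Thus, for $y\in[H_{02}(u_*),H_{02}(\tau)]$, smallness of $\Delta\ell_1$ at $y$ is equivalent to its smallness at $y+d$.

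Both $H_{02}(u_*)$ and $H_{02}(u_*)+d=H_{01}(u_*)$ lie in $[0,w_*]$. For either sign of $d$, smallness at a point $y\in(w_*,H_{02}(\tau)]$ therefore follows from smallness at $y-|d|$. A bounded number of these steps covers the interval, and none of them changes $\kappa$. Hence $\Delta H_2(\cdot\mid x)$ is small on $[0,\tau]$, and so is $\Delta q_2(\cdot\mid x)$.

*Step 4: all arcs out of state 1.* For the path $x$ of Step 3,
$$
m'(t)=-q_1(t)\,\ell_2\{H_1(t)\}
=\frac{\sum_kJ_{1k}(t)}{J_{12}(t)}\cdot\frac{\partial_u\partial_tF_{22}(u,t)|_{u=t}}{q_2(t)} .
$$
The denominators are bounded below, and $m(0)=1$. Thus $\Delta m$ is small on $[0,\tau]$. By (S.2) and Step 1, every $\Delta a_{1k}$ is small on $[0,\tau]$.

*Step 5: the other arcs.* Fix any good $x$. For non-absorbing $j$, put $R_j=\sum_{l:(l,j)\in\mathcal D}q_{lj}m_l^{(2)}$, with $R_1=0$. For $j\ge2$, decomposing $F_{jj}$ according to the time of entry into $j$ gives
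$$
q_j=-\,\partial_u\partial_tF_{jj}\big|_{u=t}\big/R_j .
$$
For $j\ge1$, (S.2) and the forward equation give
$$
m_j^{(1)}=\frac{\sum_kJ_{jk}}{q_j},\qquad q_{jk}=\frac{J_{jk}}{m_j^{(1)}},\qquad m_j^{(2)}=\frac{R_j-(m_j^{(1)})'}{q_j}.
$$
The denominators $R_j$ and $m_j^{(1)}$ vanish at zero to the exact orders $n_j-1$ and $n_j$. We cancel these powers of $t$ from the numerators and denominators. Cancellation preserves smallness, because Taylor's formula gives $\|g/t^p\|_{C^r}\le C\|g\|_{C^{r+p}}$ when $g$ vanishes to order $p$. The remaining denominators are bounded below.

Induction on $j$ now shows that $\Delta q_j$, $\Delta m_j^{(1)}$, $\Delta q_{jk}$ and $\Delta m_j^{(2)}$ are small. The argument of Step 1 shows that each $\Delta\beta_{jk}$ is small, and then so is $\Delta a_{jk}$. With (S.1), this proves the first inequality.

*Step 6: the Laplace transforms.* For $i\in\mathcal S$, a subject starting in $i$ is still there at time $t$ with probability $L_i\{H_i(t)\}$. Choose a good path under the law of $X$ given $Y(0)=i$. Since $\Delta H_i$ is small, $\Delta L_i$ is small on $[0,w_-]$.

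The function $\Delta L_i$ is analytic and bounded by 2 in the right half-plane. The map $z\mapsto(z^2-w_-^2)^{1/2}$ sends that half-plane, slit along $(0,w_-]$, onto the right half-plane. The slit corresponds to the segment of the imaginary axis with modulus at most $w_-$. Its harmonic measure at $w\in(w_-,w_+]$ is therefore
$$
(2/\pi)\arcsin(w_-/w)\ge\alpha .
$$
The two-constants theorem bounds $\log|\Delta L_i|$ by the average of its boundary bounds with respect to harmonic measure (Ransford, 1995, Section 4.3). Hence $|\Delta L_i|\le C\varepsilon^{\alpha(1-\kappa/s)}$ on $[0,w_+]$. A final application of (S.1) proves the second inequality. ∎

**Lemma S.3.** *Let $I$ be an open interval, and let $\Gamma>0$ and $R$ be smooth on $\{(u,t)\in I^2:u\le t\}$. Suppose that either $\Gamma$ is constant or $\partial_t\Gamma$ never vanishes. If continuous functions $A_m$ and $e_m$ satisfy*
$$
A_m(u)-\Gamma(u,t)\{e_m(t)-e_m(u)\}\approx R(u,t)\qquad\text{on }\{u<t\},
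$$
*then $A_m(u)\approx R(u,u)$ on $I$. If $R=0$, then also $e_m'\approx0$.*

*Proof.* Suppose first that $\Gamma$ is constant. Differentiation in $t$ shows that $e_m'$ converges as a distribution to a smooth function $e'$. Hence $A_m(u)$ converges to $R(u,t)+\Gamma\{e(t)-e(u)\}$. This limit cannot depend on $t$, and letting $t\downarrow u$ identifies it as $R(u,u)$.

In the other case, divide by $\Gamma$ and apply $\partial_u\partial_t$, which removes $e_m$. Divide by $\partial_t(1/\Gamma)$, and integrate $t$ against a test function with integral one supported near the right end of $I$. On the subinterval $I'$ to the left of that support, we obtain
$$
A_m'+\Gamma_1A_m\approx R_1
$$
with smooth $\Gamma_1$ and $R_1$. By (F), $A_m\approx A^\circ+c_mA^\dagger$, where $A^\circ$ and $A^\dagger>0$ are fixed smooth functions.

If $c_m$ converges along a subsequence, then $A_m$ converges along it to a smooth function $A$. The increments $e_m(t)-e_m(u)$ then converge to
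$$
T(u,t)=\{A(u)-R(u,t)\}/\Gamma(u,t).
$$
The identity $T(u,t)+T(t,t')=T(u,t')$ passes to the limit. By continuity, $T(u,u)=0$, so $A(u)=R(u,u)$.

If $|c_m|\to\infty$ along a subsequence, the same argument after division by $c_m$ gives $A^\dagger=0$, which is impossible. Thus $A_m\approx R(u,u)$ on $I'$, and such subintervals exhaust $I$.

When $R=0$, it follows that $e_m(t)-e_m(u)\approx0$. Differentiation in $t$ gives $e_m'\approx0$. ∎

**Lemma S.4.** *Let $I=(0,t_0)$ be as in the proof of Theorem 2. Let $z=(z_1,\dots,z_p)$ be increasing times in $I$. Let $\sigma$ be a vector of jump times ranging over the set $\Sigma(z)$ defined by one fixed ordering of the coordinates of $(z,\sigma)$, with $z_1$ first and $z_p$ last. Let $g(z,\sigma)$ be smooth up to the boundaries of this ordering. Suppose that one of the following holds:*

*(i) $\pi(z,\sigma)$ is one of the coordinates, and $Z_m\approx0$ on $I$;*

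*(ii) $\pi(z,\sigma)$ is the function $W$ in (1) for a path from state 1 whose jump times and final time are among the coordinates, and $Z_m\approx0$ on $(0,w_-)$.*

*Then, for continuous $Z_m$,*
$$
\int_{\Sigma(z)}g(z,\sigma)\,Z_m\{\pi(z,\sigma)\}\,d\sigma\approx0\qquad\text{as a function of }z .
$$

*Proof.* Shift all the times by the same amount. In case (i), the derivative of $\pi$ along this shift is one. In case (ii), it is
$$
q_1(t_1)+\sum_r\{q_{j_r}(t_{r+1})-q_{j_r}(t_r)\}\ge q_--t_0\sup|\partial_tq_j|>0,
$$
and $q_-z_1\le W\le q_+t_0<w_-$.

Integrate the expression against a test function $\varphi(z)$. Use as variables $z_1$ and the differences of the other times from $z_1$. The ordering constraints involve only these differences. For fixed differences, change variables from $z_1$ to $\pi$.

The inner integral becomes the integral of $Z_m$ against a smooth function. These functions have support in one compact subset of the domain of $Z_m$, and each of their derivatives is bounded uniformly in the differences. Integrating over the differences therefore gives $\int Z_m\Phi$ for a single test function $\Phi$ that does not depend on $m$. This tends to zero. ∎
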